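# A SHORT PROOF AND A CORRECTION OF A WEAK CONVERGENCE THEOREM FOR AN INERTIAL KM-TYPE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khairoowala, Husain and Furkan stated that, under three control conditions, an inertial Krasnoselski–Mann (KM) type algorithm converges weakly to a common solution of a split monotone variational inclusion problem and a hierarchical fixed point problem for finitely many strict pseudocontractions. Their proof uses an assumption on the relaxation parameters that is missing from their statement, and we show by an example that the statement as printed is false. We give a short, self-contained proof of the full conclusion under a condition weaker than the missing assumption. Under the printed hypotheses alone, the same proof gives weak convergence to a solution of the split problem. The argument rests on two inequalities and needs neither graph convergence nor an inertial convergence lemma.

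2020 *Mathematics Subject Classification.* 47H05; 47H09; 47J25.

*Keywords.* Hierarchical fixed point problem, split monotone variational inclusion, strict pseudocontraction, inertial method, weak convergence.

## 1. Introduction

Throughout, $\Xi_1,\Xi_2$ are real Hilbert spaces, $\mathcal C\subset\Xi_1$ and $\mathcal D\subset\Xi_2$ are nonempty closed convex sets, and $\mathrm F(T)$ is the fixed point set of a mapping $T$. Given $l\in[0,1)$, one calls $\mathcal A:\mathcal C\to\Xi_1$ *$l$-strictly pseudocontractive* when

$$\|\mathcal Ap-\mathcal Aq\|^2\le\|p-q\|^2+l\|(\mathcal I-\mathcal A)p-(\mathcal I-\mathcal A)q\|^2,\qquad p,q\in\mathcal C .$$

The case $l=0$ is that of *nonexpansive* mappings.

Let $\mathcal A_1,\dots,\mathcal A_n$ be such mappings, put $\mathcal F=\bigcap_{i=1}^n\mathrm F(\mathcal A_i)$, and let $\mathcal S:\Xi_1\to\Xi_1$ be nonexpansive. The *hierarchical fixed point problem* (HFPP) asks for

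$$q^*\in\mathcal F\quad\text{with}\quad\langle(\mathcal I-\mathcal S)q^*,q^*-p\rangle\le0\quad\text{for all }p\in\mathcal F. \tag{1.1}$$

Its solution set is denoted by $\Phi$. For one nonexpansive mapping $\mathcal A$ the problem goes back to Moudafi and Maingé [15], and Moudafi [13] treated it by the iteration

$$x_{m+1}=(1-\alpha_m)x_m+\alpha_m\big(\tau_m\mathcal Sx_m+(1-\tau_m)\mathcal Ax_m\big).$$

The second problem involves maximal monotone operators $M$ on $\Xi_1$ and $N$ on $\Xi_2$, mappings $h_1:\mathcal C\to\Xi_1$ and $h_2:\mathcal D\to\Xi_2$, and a bounded linear operator $\mathcal B:\Xi_1\to\Xi_2$. The *split monotone variational inclusion problem* (SMVIP) asks for $q^*\in\mathcal C$ with $\mathcal Bq^*\in\mathcal D$ and

$$0\in h_1(q^*)+M(q^*),\qquad 0\in h_2(\mathcal Bq^*)+N(\mathcal Bq^*). \tag{1.2}$$

Its solution set is denoted by $\Omega$. Moudafi [14] introduced this problem together with the iteration

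$$x_{m+1}=U\big(x_m+\gamma_1\mathcal B^*(W-\mathcal I)\mathcal Bx_m\big),$$

where $U$ and $W$ are the forward–backward mappings of the two inclusions.

Kazmi, Ali and Furkan [10] combined the two iterations. Related schemes for strict pseudocontractions and split equilibrium problems are due to Kim and Majee [12] and, with inertia, to Chuasuk and Kaewcharoen [3]. Khairoowala, Husain and Furkan [11, Theorem 3.1] then stated that algorithm (3.1) below converges weakly to a point of $\mathcal J=\Omega\cap\Phi$ under conditions (i)–(iii) of Section 3. Theirs is the only proof of this statement known to us.

The statement needs a correction. It allows arbitrary relaxation parameters $\delta^i_m\in(0,1)$, and in that generality it is false (Section 5). The proof in [11] assumes, just after its formula (3.39), that along a subsequence these parameters have limits in the *open* interval $(0,1)$. We prove the conclusion under a weaker condition, labelled (iv), and impose no other additional hypothesis. When all $n$ mappings use the same sequence $\{\delta_m\}$, our result covers every such sequence for which the printed theorem is true.

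The proof is short because the two problems can be separated. Conditions (i)–(iii) make the inertial step and the entire hierarchical step a summable perturbation of Moudafi's iteration for (1.2). Weak convergence therefore follows without any property of $\mathcal S$ or the $\mathcal A_i$. A single scalar inequality then shows, under (iv), that the limit lies in $\mathcal F$ and solves (1.1).

The individual tools are known. Summable errors in such iterations are treated in [5, 6], and inertial terms are viewed as perturbations in [7]. Uniqueness of the weak cluster point is Opial's argument [16]. Testing a scaled residual against fixed points and using monotonicity is a familiar device for hierarchical problems; see, for example, [4]. What we add is the separation just described, the resulting proof, condition (iv), and the counterexample.

## 2. Preliminaries

Let $\Xi$ be a real Hilbert space and $K\subset\Xi$ a nonempty closed convex set. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Recall that $K$ is weakly closed and that bounded sequences have weakly convergent subsequences.

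For a maximal monotone operator $M$ and $\lambda>0$, the resolvent $J^M_\lambda=(\mathcal I+\lambda M)^{-1}$ is single-valued and everywhere defined. For every $\lambda>0$, the metric projection $\mathcal P_K$ is the resolvent of the normal cone operator of $K$, which is maximal monotone. See [1] for these facts.

A mapping $h:K\to\Xi$ is *$\eta$-inverse strongly monotone*, where $\eta>0$, if $\langle hp-hq,p-q\rangle\ge\eta\|hp-hq\|^2$ for all $p,q\in K$. Expanding the square shows that $T:K\to\Xi$ is $l$-strictly pseudocontractive exactly when $\mathcal I-T$ is $\frac{1-l}{2}$-inverse strongly monotone. In particular, a nonexpansive $T$ satisfies

$$\|(\mathcal I-T)p-(\mathcal I-T)q\|^2\le2\langle(\mathcal I-T)p-(\mathcal I-T)q,\;p-q\rangle,\qquad p,q\in K. \tag{2.1}$$

The next two lemmas are forms of the standard forward–backward estimate (cf. [1]) and of Browder's demiclosedness principle [2].

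**Lemma 2.1.** *Let $M$ be maximal monotone, let $h:K\to\Xi$ be $\eta$-inverse strongly monotone, and let $T=J^M_\lambda(\mathcal I-\lambda h)$ with $0<\lambda\le2\eta$. For $p,q\in K$ put $r=(\mathcal I-T)p-(\mathcal I-T)q$ and $d=hp-hq$. Then*

$$\|Tp-Tq\|^2\le\|p-q\|^2-\Big(1-\frac{\lambda}{2\eta}\Big)\|r\|^2-\frac{\lambda}{2\eta}\|r-2\eta d\|^2 .$$

*In particular, $T$ is nonexpansive and $h$ is constant on $\mathrm F(T)$.*

*Proof.* We have $(\mathcal I-T)p-\lambda hp\in\lambda M(Tp)$, and likewise for $q$. Since $M$ is monotone and $Tp-Tq=p-q-r$,

$$\langle r,Tp-Tq\rangle\ge\lambda\langle d,p-q-r\rangle\ge\lambda\eta\|d\|^2-\lambda\langle d,r\rangle .$$

Insert this in $\|p-q\|^2=\|Tp-Tq\|^2+\|r\|^2+2\langle r,Tp-Tq\rangle$ and complete the square. If $p,q\in\mathrm F(T)$, then $r=0$, and the inequality forces $d=0$. □

**Lemma 2.2.** *Let $T:K\to\Xi$ be nonexpansive, and let $u_m\in K$ satisfy $u_m\rightharpoonup q$. If*

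$$\limsup_{m\to\infty}\langle(\mathcal I-T)u_m,u_m-q\rangle\le0,$$

*then $(\mathcal I-T)u_m\to(\mathcal I-T)q$. In particular, $(\mathcal I-T)u_m\to0$ implies $q\in\mathrm F(T)$.*

*Proof.* We have $q\in K$, and (2.1) gives

$$\tfrac12\|(\mathcal I-T)u_m-(\mathcal I-T)q\|^2\le\langle(\mathcal I-T)u_m,u_m-q\rangle-\langle(\mathcal I-T)q,u_m-q\rangle .$$

The last term tends to $0$, which proves the first claim. The second follows because $\{u_m\}$ is bounded. □

## 3. Main result

As is implicit in [11], a sequence generated by the algorithm is understood to evaluate each mapping within its domain. That is, in (3.1), $w_m$ and the argument of $U$ lie in $\mathcal C$, and $\mathcal By_m\in\mathcal D$. This is automatic when $\mathcal C=\Xi_1$ and $\mathcal D=\Xi_2$.

**Theorem 3.1.** *Let $M,N,\mathcal B,\mathcal S$ be as in Section 1. Let $h_1,h_2$ be $\eta_1$- and $\eta_2$-inverse strongly monotone, and let $\mathcal A_i:\mathcal C\to\Xi_1$ be $l_i$-strictly pseudocontractive for $1\le i\le n$. Assume that $\Omega$ and $\mathcal F$ are nonempty, as is the case if $\mathcal J\neq\emptyset$. Choose*

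$$0<\lambda_1<2\min\{\eta_1,\eta_2\},\quad 0<\gamma_1<1/\|\mathcal B\|^2,\quad l_i\le\xi_i<1,\quad\alpha_m,\tau_m,\delta^i_m\in(0,1),\quad\vartheta_m\ge0,$$

*and put*

$$U=J^M_{\lambda_1}(\mathcal I-\lambda_1h_1),\qquad W=J^N_{\lambda_1}(\mathcal I-\lambda_1h_2),$$

$$R_i=\mathcal P_{\mathcal C}\big(\xi_i\mathcal I+(1-\xi_i)\mathcal A_i\big),\qquad\mathcal A^m_i=(1-\delta^i_m)\mathcal I+\delta^i_mR_i,\qquad T_m=\mathcal A^m_n\cdots\mathcal A^m_1 .$$

*Let $\{x_m\}$ be generated from $x_0,x_1\in\Xi_1$ by*

$$\begin{cases}w_m=x_m+\vartheta_m(x_m-x_{m-1}),\\ y_m=(1-\alpha_m)w_m+\alpha_m\big(\tau_m\mathcal Sw_m+(1-\tau_m)T_mw_m\big),\\ x_{m+1}=U\big(y_m+\gamma_1\mathcal B^*(W-\mathcal I)\mathcal By_m\big),\qquad m\ge1,\end{cases} \tag{3.1}$$

*and suppose that*

(i) $\sum_m\vartheta_m\|x_m-x_{m-1}\|<\infty$;

(ii) $\sum_m\tau_m<\infty$;

(iii) $\|y_m-w_m\|/(\alpha_m\tau_m)\to0$.

*Then $\{x_m\}$ converges weakly to a point $q^*\in\Omega$, and $q^*\in\mathcal J$ if and only if $q^*\in\mathcal F$. If, in addition,*

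(iv) $\limsup_m\sigma_m/\tau_m=\infty$, *where* $\sigma_m=\min_{1\le i\le n}\delta^i_m(1-\delta^i_m)$,

*then $q^*\in\mathcal J$.*

*Proof.* By Lemma 2.1, $U$ and $W$ are nonexpansive. By the definition of the resolvent, $p\in\Omega$ if and only if $Up=p$ and $W\mathcal Bp=\mathcal Bp$. Condition (iii) says that

$$\rho_m:=\frac{w_m-y_m}{\alpha_m\tau_m}=(\mathcal I-\mathcal S)w_m+\frac{1-\tau_m}{\tau_m}(\mathcal I-T_m)w_m\to0. \tag{3.2}$$

**Step 1: weak convergence to a point of $\Omega$.** By (i), (ii) and (3.2), the numbers

$$e_m:=\|y_m-x_m\|\le\tau_m\|\rho_m\|+\vartheta_m\|x_m-x_{m-1}\|$$

are summable. Put $v_m=(\mathcal I-W)\mathcal By_m$ and $z_m=y_m-\gamma_1\mathcal B^*v_m$, so that $x_{m+1}=Uz_m$.

Let $p\in\Omega$. By (2.1), $2\langle\mathcal B^*v_m,y_m-p\rangle=2\langle v_m,\mathcal By_m-\mathcal Bp\rangle\ge\|v_m\|^2$. Applying Lemma 2.1 to $U$ and then expanding $\|z_m-p\|^2$, we get

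$$\|x_{m+1}-p\|^2\le\|y_m-p\|^2-\gamma_1\big(1-\gamma_1\|\mathcal B\|^2\big)\|v_m\|^2-\Big(1-\frac{\lambda_1}{2\eta_1}\Big)\|(\mathcal I-U)z_m\|^2. \tag{3.3}$$

In particular, $\|x_{m+1}-p\|\le\|y_m-p\|\le\|x_m-p\|+e_m$. Hence $\|x_m-p\|+\sum_{k\ge m}e_k$ is nonincreasing, and $\|x_m-p\|$ and $\|y_m-p\|$ converge to the same finite limit. Now (3.3) gives $v_m\to0$ and $(\mathcal I-U)z_m\to0$. It also follows that $z_m-x_m\to0$.

If a subsequence of the bounded sequence $\{x_m\}$ converges weakly to $q$, then $z_m\rightharpoonup q$ and $\mathcal By_m\rightharpoonup\mathcal Bq$ along it. Lemma 2.2, applied to $U$ and $W$, gives $q\in\Omega$. If $q,q'$ are two such cluster points, then $\|x_m-q'\|^2-\|x_m-q\|^2$ converges, and so does $\langle x_m,q-q'\rangle$. Thus $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. Therefore $x_m\rightharpoonup q^*\in\Omega$, and $w_m\rightharpoonup q^*$ by (i).

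**Step 2: an inequality for the hierarchical step.** Lemma 2.1 applies to $R_i$, with the normal cone of $\mathcal C$ as the monotone operator, $h=\mathcal I-\mathcal A_i$, $\lambda=1-\xi_i$ and $2\eta=1-l_i$. So $R_i$ is nonexpansive and $\mathcal I-\mathcal A_i$ is constant on $\mathrm F(R_i)$. This set contains $\mathrm F(\mathcal A_i)\ne\emptyset$, so the constant is $0$ and $\mathrm F(R_i)=\mathrm F(\mathcal A_i)$. (These properties of $R_i$ are known from [17].)

Put $u^0_m=w_m$ and, for $1\le i\le n$,

$$r^i_m=(\mathcal I-R_i)u^{i-1}_m,\qquad u^i_m=\mathcal A^m_iu^{i-1}_m=u^{i-1}_m-\delta^i_mr^i_m\in\mathcal C .$$

Let $p\in\mathcal F$. By (2.1), $2\langle r^i_m,u^{i-1}_m-p\rangle\ge\|r^i_m\|^2$, so

$$\|u^i_m-p\|^2\le\|u^{i-1}_m-p\|^2-\delta^i_m(1-\delta^i_m)\|r^i_m\|^2 .$$

Summing over $i$ yields

$$\sigma_m\sum_{i=1}^n\|r^i_m\|^2\le\|w_m-p\|^2-\|T_mw_m-p\|^2\le2\langle(\mathcal I-T_m)w_m,w_m-p\rangle .$$

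Taking the inner product of (3.2) with the bounded sequence $w_m-p$, we obtain, for every $p\in\mathcal F$,

$$\langle(\mathcal I-\mathcal S)w_m,w_m-p\rangle+\frac{(1-\tau_m)\sigma_m}{2\tau_m}\sum_{i=1}^n\|r^i_m\|^2\le\langle\rho_m,w_m-p\rangle\to0. \tag{3.4}$$

**Step 3: condition (iv) implies $q^*\in\mathcal F$.** The first term of (3.4) is bounded, and $\tau_m\to0$. Along a subsequence on which $\sigma_m/\tau_m\to\infty$, we therefore have $r^i_m\to0$ for all $i$. Since $\|u^{i-1}_m-w_m\|\le\sum_j\|r^j_m\|$, also $u^{i-1}_m\rightharpoonup q^*$ along this subsequence. Lemma 2.2 gives $q^*\in\mathrm F(R_i)=\mathrm F(\mathcal A_i)$ for all $i$.

**Step 4: $q^*\in\mathcal F$ implies $q^*\in\Phi$.** Dropping the nonnegative second term of (3.4) gives

$$\limsup_{m\to\infty}\langle(\mathcal I-\mathcal S)w_m,w_m-p\rangle\le0,\qquad p\in\mathcal F. \tag{3.5}$$

With $p=q^*$, Lemma 2.2 shows that $(\mathcal I-\mathcal S)w_m\to(\mathcal I-\mathcal S)q^*$ strongly. We may therefore pass to the limit in (3.5) for each $p\in\mathcal F$, which gives (1.1). Thus $q^*\in\mathcal J$. The converse holds because $\mathcal J\subset\mathcal F$. □

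**Remark 3.2.** The proof in [11] is written for $n=2$, runs through 32 numbered formulas, and quotes six lemmas. The proof above treats every $n$, proves both of its lemmas, and dispenses with the following parts of that argument:

- the convergence lemma for inertial recurrences, together with the hypothesis $\sup_m\vartheta_m<1$;
- the separate estimates of $\|x_{m+1}-x_m\|$ and $\|h_1z_m-h_1q^*\|$;
- the limit operators $\mathcal A_i^\infty$ and the theorem on fixed points of products of averaged mappings;
- graph convergence of maximal monotone operators and its stability under sums.

The first two are replaced by the summability of $e_m$ and (3.3), and the last two by (3.4). No general convergence theorem for KM iterations is invoked.

## 4. Consequences

We first record conditions on the $\delta^i_m$ alone that give the full conclusion. Case (a) is the theorem of [11] with the assumption used in its proof. Case (b) corresponds to the classical condition for KM iterations [8]; see also [9].

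**Corollary 4.1.** *In the setting of Theorem 3.1, assume (i)–(iii) and one of the following:*

(a) *along some subsequence, $\delta^i_m$ tends to a limit in $(0,1)$ for every $i$;*

(b) $\sum_m\sigma_m=\infty$.

*Then $\{x_m\}$ converges weakly to a point of $\mathcal J$.*

*Proof.* Under (a), $\sigma_m\not\to0$, so (b) holds. Under (b), condition (ii) shows that $\sigma_m/\tau_m$ is unbounded, which is (iv). □

The result for a single nonexpansive mapping, [11, Corollary 4.1], needs no correction.

**Corollary 4.2.** *In the setting of Theorem 3.1, replace every $T_m$ by one nonexpansive mapping $\mathcal A:\Xi_1\to\Xi_1$, and replace $\mathcal F$ by $\mathrm F(\mathcal A)\neq\emptyset$, also in (1.1). Under (i)–(iii), $\{x_m\}$ converges weakly to a point of $\Omega\cap\Phi$.*

*Proof.* Step 1 uses no property of $T_m$, so $x_m$ and $w_m$ converge weakly to some $q^*\in\Omega$. Multiplying (3.2) by $\tau_m$ gives $(\mathcal I-\mathcal A)w_m\to0$, so $q^*\in\mathrm F(\mathcal A)$ by Lemma 2.2. For $p\in\mathrm F(\mathcal A)$, (2.1) gives $\langle(\mathcal I-\mathcal A)w_m,w_m-p\rangle\ge0$. Hence (3.2) implies (3.5), and the rest of Step 4 applies. □

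## 5. Numerical example

The following example, whose iterates can be computed exactly, shows that (i)–(iii) alone do not imply $q^*\in\mathcal J$.

Fix $c>0$ and any sequence $\{\delta_m\}\subset(0,1)$ for which $\sigma_m=\delta_m(1-\delta_m)$ is summable, such as $\delta_m=2^{-m}$ or $\delta_m=1-2^{-m}$ for $m\ge1$. For the split problem take

$$\Xi_1=\Xi_2=\mathcal C=\mathcal D=\mathbb R,\quad\mathcal B=\mathcal I,\quad M=N=0,\quad h_1=h_2=0,\quad\eta_1=\eta_2=\lambda_1=1,\quad\gamma_1=\tfrac12 .$$

Then $U=W=\mathcal I$, $\Omega=\mathbb R$ and $x_{m+1}=y_m$. For the hierarchical problem take

$$n=2,\quad\mathcal A_1=\mathcal A_2=-\mathcal I,\quad l_i=\xi_i=0,\quad\delta^i_m=\delta_m,\quad\mathcal S\equiv1+4c,\quad\tau_m=\frac{\sigma_m}{c+\sigma_m}.$$

Then $\mathcal F=\Phi=\mathcal J=\{0\}$, condition (ii) holds, and $T_m=(1-2\delta_m)^2\mathcal I=(1-4\sigma_m)\mathcal I$.

Let $\alpha_m=\vartheta_m=\frac12$ and $x_0=x_1=1$. Since $(1-\tau_m)\sigma_m=c\tau_m$,

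$$\tau_m\mathcal S(1)+(1-\tau_m)T_m(1)=1+4\big(c\tau_m-(1-\tau_m)\sigma_m\big)=1 .$$

By induction, $x_m=w_m=y_m=1$ for all $m\ge1$, so (i) and (iii) hold trivially. Every hypothesis printed in [11, Theorem 3.1] is satisfied, but the limit is $1\notin\mathcal J$.

The example also shows that the correction is sharp in two senses.

1. Here $\sigma_m/\tau_m\to c$, and $c$ is arbitrary. Thus (iv) cannot be replaced by any fixed finite lower bound on $\limsup_m\sigma_m/\tau_m$.
2. Fix a sequence $\{\delta_m\}\subset(0,1)$ and let $\delta^i_m=\delta_m$ for all $i$. By the example and Corollary 4.1(b), the printed theorem holds for all admissible choices of the remaining data if and only if $\sum_m\delta_m(1-\delta_m)=\infty$.

Finally, the experiment in [11, Section 5] uses $\delta^1_m=\frac{m+1}{m+2}$ and $\delta^2_m=\frac{m+2}{m+3}$. Both tend to $1$, so they violate the assumption used in the proof there. They satisfy Corollary 4.1(b), since $\sigma_m=(m+2)/(m+3)^2$.

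## 6. Conclusion

Under (i)–(iii), algorithm (3.1) is a summable perturbation of Moudafi's iteration, and inequality (3.3) gives its weak convergence to a solution of the SMVIP. Under the additional condition (iv), inequality (3.4) shows that the limit also solves the HFPP. Condition (iv) is weaker than the assumption used in the original proof, and it cannot be omitted.

## References

[1] Bauschke, H.H. and Combettes, P.L., 2017. Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer.

[2] Browder, F.E., 1968. Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bulletin of the American Mathematical Society, 74, pp.660–665.

[3] Chuasuk, P. and Kaewcharoen, A., 2021. Krasnoselski–Mann-type inertial method for solving split generalized mixed equilibrium and hierarchical fixed point problems. Journal of Inequalities and Applications, 2021, Article 94.

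[4] Cianciaruso, F., Marino, G., Muglia, L. and Yao, Y., 2009. On a two-step algorithm for hierarchical fixed point problems and variational inequalities. Journal of Inequalities and Applications, 2009, Article 208692.

[5] Combettes, P.L., 2004. Solving monotone inclusions via compositions of nonexpansive averaged operators. Optimization, 53(5–6), pp.475–504.

[6] Cortild, D. and Peypouquet, J., 2025. Krasnoselskii–Mann iterations: inertia, perturbations and approximation. Journal of Optimization Theory and Applications, doi:10.1007/s10957-024-02600-5.

[7] Dong, Q.-L., Gibali, A., Jiang, D. and Tang, Y.-C., 2017. Bounded perturbation resilience of extragradient-type methods and their applications. arXiv:1711.01937.

[8] Groetsch, C.W., 1972. A note on segmenting Mann iterates. Journal of Mathematical Analysis and Applications, 40, pp.369–372.

[9] Ouyang, H., 2022. On the stability of Krasnosel'skiĭ–Mann iterations. arXiv:2203.04527.

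[10] Kazmi, K.R., Ali, R. and Furkan, M., 2018. Krasnoselski–Mann type iterative method for hierarchical fixed point problem and split mixed equilibrium problem. Numerical Algorithms, 77(1), pp.289–308.

[11] Khairoowala, M.U., Husain, S. and Furkan, M., 2025. Inertial KM-type algorithm for solving split monotone variational inclusion problem and hierarchical fixed point problem. Methods of Functional Analysis and Topology, 31(3), pp.222–237.

[12] Kim, J.K. and Majee, P., 2020. Modified Krasnoselski–Mann iterative method for hierarchical fixed point problem and split mixed equilibrium problem. Journal of Inequalities and Applications, 2020.

[13] Moudafi, A., 2007. Krasnoselski–Mann iteration for hierarchical fixed-point problems. Inverse Problems, 23(4), pp.1635–1640.

[14] Moudafi, A., 2011. Split monotone variational inclusions. Journal of Optimization Theory and Applications, 150(2), pp.275–283.

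[15] Moudafi, A. and Maingé, P.-E., 2006. Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory and Applications, 2006, Article 95453.

[16] Opial, Z., 1967. Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bulletin of the American Mathematical Society, 73, pp.591–597.

[17] Zhou, H., 2008. Convergence theorems of fixed points for κ-strict pseudo-contractions in Hilbert spaces. Nonlinear Analysis, 69(2), pp.456–462.
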